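\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs,tabularx}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
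\newtheorem{assumption}[theorem]{Assumption}

\title{Partition-Pair Calibration: Optimal Prediction Sets\\
for Traffic Shifts with Unknown Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Group-weighted prediction sets correct a change in traffic once the groups that
changed have been named. We determine the cost of knowing neither the groups
nor their proportions. Suppose the target reweights the cells of one of $M$
candidate partitions, each with at most $G$ cells, by bounded factors. The data
are $n$ labeled source records, $m$ unlabeled target inputs, and $N$ unlabeled
source inputs. We construct a set that, with high probability, has target
coverage at least $1-\alpha$ and lies inside the oracle set of level
$1-\alpha+O(\varepsilon)$, where
\[
\varepsilon=\frac1{\sqrt n}+\frac1{\sqrt m}
+\frac{\sqrt{G\log M}+\log M}{\sqrt{nm}}+\frac GN .
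\]
No model for the labels is assumed. When the third numerator is at most of
order $\min(n,m)$, a lower bound for all set-valued procedures matches the
first three terms up to constants and the last up to $\log N$. For $n=m$ and
plentiful unlabeled source traffic, the known-ratio rate $n^{-1/2}$ is
attainable exactly when $(G+\log M)\log M=O(n)$, and consistency exactly when
$(G+\log M)\log M=o(n^2)$. Calibration thus remains possible far beyond the
range in which the density ratio can be learned. The method computes one
estimate for each pair of partitions and takes the min--max of the resulting
table.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The traffic seen by an LLM judge can be divided by task, generator, language,
combinations of metadata fields, or any of many clusterings. When the mixture
changes, it is seldom known which division describes the change. Reweighting
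the wrong groups can leave the whole shift in place.

\citet{shihab2026} treat uncertain proportions for a single partition $A$.
Their confidence-set weighted conformal prediction (CS-WCP) has marginal
coverage at least $1-\alpha-\delta_w-\tau_A-\kappa$. Here $\delta_w$ is a
confidence budget, $\tau_A$ is the part of the covariate shift that $A$ misses,
and $\kappa$ is the conditional shift. The partition must be fixed or learned
separately, the theorem does not control $\tau_A$ or the size of the set, and
the sets in their experiments are often full. This leaves a basic question. How
much larger than the oracle set must a valid set be when both the groups and
their proportions have to come from data?

We answer it for an arbitrary family of $M$ candidate partitions with at most
$G$ cells. Put $L=\log M$, and take $n=m$ for this discussion. The density
ratio has $G+L$ effective parameters, so bounds based on estimating it lose
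$\sqrt{(G+L)/n}$ in coverage. Recent debiasing theory suggests the square,
$(G+L)/n$, in addition to the sampling error $n^{-1/2}$. Given enough unlabeled
source traffic, the correct term is $D/n$, where
\begin{equation}
D=\sqrt{L(G+L)}.
\label{eq:D}
\end{equation}
For example, let the shift depend arbitrarily on $s$ unknown fields among $d$
binary metadata fields. Then $G=2^s$ and $L\le s\log d$. For $d$ polynomial in
$n$, the oracle rate survives up to $n/\log^2 n$ cells, and consistency up to
$o(n^2/\log^2n)$ cells. Near the latter limit almost every cell contains no
labeled record and no target input.

The main idea is to avoid choosing a partition. For each pair $(A,A')$ we
estimate target coverage in a way that is accurate if \emph{either} partition
is correct. The resulting table has an accurate row and an accurate column.
Its min--max is therefore accurate, whatever the other entries are. Each entry
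must have failure probability $e^{-\Omega(L)}$ while paying only $\sqrt{GL}$
for its dimension, with no lower bound on cell masses. We achieve this by
splitting the labels into $O(L)$ blocks and using the target sample only on the
$O(L)$-dimensional space that the blocks span.

There are three main results. Theorem~\ref{thm:upper} places the reported set
between two nearby oracle sets, with a misspecification penalty governed by the
best candidate partition. Theorem~\ref{thm:lower} is the lower bound, and
Corollary~\ref{cor:sharp} records where the two match.
Proposition~\ref{prop:selection} shows that selecting a candidate $\widehat A$
leaves a penalty $\tau_{\widehat A}$ of order $\sqrt{D/n}$, the square root of
the optimal term.

\section{Related Work}
\label{sec:related}

\subsection{Conformal prediction under distribution shift}

Weighted conformal prediction is valid when the density ratio is known
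\citep{tibshirani2019}. In that case root-$n$ training-conditional rates and
lower bounds are available \citep{pournaderi2026,isaev2026}. With an estimated
ratio, the standard guarantee loses its $L_1$ error \citep{lei2021}, and
\citet{wang2026} treat learned ratios that may be unbounded. Doubly robust
calibration gives a product of two errors, one of which comes from a model of
the conditional score distribution \citep{qiu2023,yang2024}. No such model is
available here.

\citet{bhattacharyya2024} showed that for one observed partition the coverage
loss can be much smaller than the $L_1$ error of the ratio. Their work and
CS-WCP are the closest to ours in setting. \citet{wang2025} consider unknown
subpopulations using learned group information. These papers do not quantify
the cost of a growing family of candidate partitions.
Table~\ref{tab:scope} compares the guarantees.

\begin{table}[t]
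\centering\small
\begin{tabularx}{\textwidth}{lXX}
\toprule
Approach & Requirement & Error beyond sampling error\\
\midrule
Estimated weights & a learnable ratio & $\sqrt{(G+L)/n}$\\
Select a candidate, then CS-WCP & one partition &
worst-case penalty $\tau_{\widehat A}\gtrsim\sqrt{D/n}$\\
Doubly robust calibration & a conditional score model &
$\sqrt{(G+L)/n}$ times its error\\
Squared stochastic error & proved for other functionals & $(G+L)/n$\\
This paper & bounded ratio, $N\ge G\sqrt n$ & $D/n$, and this is optimal\\
\bottomrule
\end{tabularx}
\caption{Each type of bound evaluated on $M=e^L$ partitions with $G$ cells, for
$n=m$ and $D\le n$.}
\label{tab:scope}
\end{table}

\subsection{Functional estimation and robust means}

Adversarial balancing can remove the need to estimate one of two nuisance
functions \citep{hirshberg2021}. \citet{gu2026a} and \citet{gu2026b} obtain a
remainder quadratic in the stochastic error of a learner, and \citet{hu2026}
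give matching lower bounds in the partial linear model. The squared stochastic
error of our class has order $(G+L)/n$. Theorem~\ref{thm:upper} gives that
order when $N\asymp n=m$, and improves it by a factor of up to $\sqrt{1+G/L}$
as $N$ grows. Multiply robust estimators handle a fixed number of parametric
candidate models \citep{han2013}.

Several of our ingredients are borrowed. Estimating a second-order remainder by
projection follows \citet{robins2008}. Our control variate is multiaccurate in
the sense of \citet{hebert2018}, a property used for transfer by
\citet{kim2022}. Auxiliary estimators indexed by pairs recall
\citet{goldenshluger2011}. Lemma~\ref{lem:blocks} adapts the median-of-means
argument of \citet{lugosi2019}. A direct median of blockwise bilinear
statistics, in the manner of \citet{joly2016}, would give $L\sqrt G$ where we
need $\sqrt{LG}$.

The quantity $D$ is familiar as a squared detection radius in adaptive testing
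\citep{baraud2003}. Our lower bound uses the mixture method
\citep{ingster2003}, aligning two undetectable perturbations much as
\citet{cai2017} do in sparse regression. The term $G/(N\log N)$ is a known
effect of rare categories \citep{zeng2024}. We prove the version needed here by
the moment matching of \citet{wu2016}.

\section{Setting and Assumptions}
\label{sec:setting}

Let $P$ and $Q$ be the source and target laws on $\cX\times\cY$, with $\cY$
finite, and let $S:\cX\times\cY\to\mathbb R$ be a fixed nonconformity score. We
observe three independent i.i.d.\ samples: $n$ records from $P$, $N$ inputs
from $P_X$, and $m$ inputs from $Q_X$. A family $\cA$ of at most $M$ partitions
$A:\cX\to[G]$ is given. Put $L=\log M$ and define $D$ by
Equation~\eqref{eq:D}.

\begin{assumption}[Overlap and sample sizes]
\label{ass:main}
The ratio $w=dQ_X/dP_X$ exists and satisfies $w\le B$ for a known $B\ge2$.
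Moreover $N\ge\max(n,m,2)$, $G\ge3$, and $M\ge\max(3,\log n)$.
\end{assumption}

Since $M$ is only an upper bound, small families are allowed. Cells may have
arbitrarily small mass, and different partitions may overlap in any way.
The penalties of \citet{shihab2026} are
\[
\tau_A=\tfrac12\E_P|w-w_A|,\qquad
\kappa=\E_{Q_X}\TV(Q_{Y\mid X},P_{Y\mid X}),
\]
where $w_A=\E_P[w\mid A]$ is the ratio of cell masses. We write
$\tau=\min_{A\in\cA}\tau_A$. The model is \emph{exact} if $\tau=\kappa=0$.

For $\beta\in(0,1)$, an oracle that knows $Q$ reports
\[
\Gamma^\star_\beta(x)=\{y:S(x,y)\le t^\star_\beta\},\qquad
t^\star_\beta=\inf\{t:Q\{S\le t\}\ge\beta\}.
\]
Set $\Gamma^\star_\beta=\varnothing$ for $\beta\le0$ and
$\Gamma^\star_\beta=\cY$ for $\beta\ge1$. Fix $\alpha,\delta\in(0,1)$. A
possibly randomized procedure $\widehat\Gamma$ has \emph{price} at most
$\epsilon$ if, in every exact model with $w\le B$, with probability at least
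$1-\delta$ the fitted rule satisfies
\begin{equation}
Q\{Y\in\widehat\Gamma(X)\}\ge1-\alpha
\quad\text{and}\quad
\E_{Q_X}|\widehat\Gamma(X)|\le\E_{Q_X}|\Gamma^\star_{1-\alpha+\epsilon}(X)|.
\label{eq:price}
\end{equation}
The procedure need not threshold the score. The \emph{minimax price}
$\epsilon^\star=\epsilon^\star(n,m,N,G,M)$ is the infimum of the $\epsilon$ for
which every $(\cX,\cY,S,\cA)$ admits a procedure of price at most $\epsilon$.

\section{Partition-Pair Calibration}
\label{sec:method}

The procedure estimates $F(t)=\E_P[w\ind\{S\le t\}]$, which differs from
$Q\{S\le t\}$ by at most $\kappa$. It uses constants $n_0,C_1,C_2,C_3$ that
depend only on $B$ and $\delta$. If $\min(n,m)<n_0$ it returns $\cY$.

\subsection{A pilot ratio and a pooled sample}

Reserve $J=\lfloor n/2\rfloor$ labeled records and $\lfloor m/2\rfloor$ inputs
from each unlabeled sample. Call these the \emph{design sample}. Its sorted
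scores form a grid $t_1\le\dots\le t_J$, extended by $t_0=-\infty$ and
$t_{J+1}=\infty$. Its unlabeled inputs give a pilot ratio
$\widehat w:\cX\to[0,B]$ by hold-out selection among histograms
(Lemma~\ref{lem:pilot}). The pilot need not be consistent.

Put $\nu=N/4$ and $p=n/(2N)\le1/2$. From the remaining data take a labeled set
$\cL$, an unlabeled source set $\cU$, and a target set $\cT$, whose sizes are
independent Poisson variables with means $\nu p$, $\nu(1-p)$, and $m/4$. If the
data run out, return $\cY$. Index the pool $\cZ=\cL\cup\cU\cup\cT$ in uniformly
random order, and equip $\mathbb R^{\cZ}$ with
\[
\ip gh=\frac1\nu\sum_{i\in\cZ}g_ih_i,\qquad \|g\|^2=\ip gg.
\]
A function on $\cX$ is identified with its vector of values on the pool.

An unlabeled pool point at $x$ belongs to $\cT$ with probability
$(m/N)\psi(w(x))$, where
\[
\psi(s)=\frac{s}{1-p+(m/N)s}.
\]
If $w$ is constant on the cells of $A$, so is $\psi(w)$. This allows us to work
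in the geometry of the pool without estimating a population Gram matrix. Define
\[
\gamma=1/\psi'(\widehat w),\qquad
R=(N/m)\ind_{\cT}-\psi(\widehat w)\ind_{\cZ\setminus\cL}.
\]
Then $0<\gamma\le\bar\gamma:=2(1+B)^2$.

Let $k=\lceil C_1L\rceil$ and define $\lambda$ by $e^{-k\lambda}=1-p$. Give each
$i\in\cL$ an independent vector $(K_{i1},\dots,K_{ik})$ of i.i.d.\
Poisson$(\lambda)$ variables conditioned not to be all zero. For each block
$b\in[k]$ and grid point $t$, let
\[
\xi_{b,t}(i)=\lambda^{-1}K_{ib}\,\gamma(X_i)\ind\{S(X_i,Y_i)\le t\}
\quad(i\in\cL),\qquad \xi_{b,t}(i)=0\quad(i\notin\cL).
\]

\subsection{One estimate for each pair}

For $A,A'\in\cA$, let $V_{A,A'}\subseteq\mathbb R^{\cZ}$ be spanned by
$\psi(\widehat w)$, the cell indicators of $A$, and those of $A'$. Its dimension
is at most $2G+1$, whereas the common refinement could have $G^2$ cells. Write
$\Pi_V$ for orthogonal projection onto a subspace $V$.

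\paragraph{Control variate.}
Put $r=C_2\sqrt{(G+L)/n}$. Choose vectors
$\widehat f_t\in[0,2\bar\gamma]^{\cZ}$, indexed by the grid, that vanish on
$\cL$, are nondecreasing in $t$, and satisfy
\begin{equation}
\#\{b:|\ip g{\xi_{b,t}-\widehat f_t}|>2r\|g\|\}\le k/5
\quad\text{for all $t,A,A'$ and all }g\in V_{A,A'}.
\label{eq:control}
\end{equation}
If there are none, take $\widehat f_t=0$. This choice, and the choice of net
below, follow fixed measurable rules that do not use which unlabeled pool
points belong to $\cT$.

\paragraph{Target step.}
Fix $A,A',t$ and write $V=V_{A,A'}$. The space
\[
W=\operatorname{span}\{\Pi_V(\xi_{b,t}-\widehat f_t):b\in[k]\}
\]
has dimension at most $k$. Take a $1/2$-net $\cN$ of its unit sphere with
$|\cN|\le5^k$. For $g\in\cN$, let $\bar g$ be $g$ clipped coordinatewise at
$\pm\sqrt{m/k}$. Define
\begin{align}
\widehat u&\in\operatorname*{arg\,min}_{z\in W}\ \max_{g\in\cN}
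\big|(1-p)\ip gz-\ip{\bar g}R\big|,\label{eq:uhat}\\
H_{A,A'}(t)&=\operatorname*{median}_{b\in[k]}\
\ip{\widehat u}{\xi_{b,t}-\widehat f_t},\nonumber
\end{align}
with $\widehat u=0$ if $W=\{0\}$.

\subsection{Min--max aggregation and coverage}

The estimate of $F(t)$ is
\begin{equation}
\widehat F(t)=\frac1{\nu p}\sum_{i\in\cL}\widehat w(X_i)\ind\{S(X_i,Y_i)\le t\}
+\ip R{\widehat f_t}+\min_{A\in\cA}\max_{A'\in\cA}H_{A,A'}(t).
\label{eq:Fhat}
\end{equation}
Put
\[
\Phi=\frac1{\sqrt n}+\frac1{\sqrt m}+\frac D{\sqrt{nm}},\qquad
\varepsilon=\Phi+\frac GN,\qquad \beta=1-\alpha+C_3\varepsilon.
\]
The threshold is found by bisection. Start from $(j_0,j_1)=(0,J+1)$. While
$j_1>j_0+1$, let $j=\lfloor(j_0+j_1)/2\rfloor$, and set $j_1=j$ if
$\widehat F(t_j)\ge\beta$ and $j_0=j$ otherwise. Report
$\widehat\Gamma(x)=\{y:S(x,y)\le t_{j_1}\}$.

\begin{theorem}[Coverage and size]
\label{thm:upper}
Let Assumption~\ref{ass:main} hold and let $L\le n$. Put
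$\bar\tau=\tau+\sqrt{\tau\min\{1,(G+L)/n\}}$. There is $C=C(B,\delta)$ such
that, with probability at least $1-\delta$, for every $x$,
\[
\Gamma^\star_{1-\alpha-C\bar\tau-\kappa}(x)\ \subseteq\ \widehat\Gamma(x)\
\subseteq\ \Gamma^\star_{1-\alpha+C(\varepsilon+\bar\tau)+\kappa}(x).
\]
In particular $\epsilon^\star\le C(\Phi+G/N)$.
\end{theorem}

The left inclusion controls coverage conditionally on the samples. It implies
marginal coverage at least $1-\alpha-\delta-C\bar\tau-\kappa$. This has the form
of the CS-WCP guarantee, but its penalty refers to the best partition in $\cA$,
and the procedure knows neither that partition nor $\tau$. The right inclusion
bounds the size of the set at every input.

\section{Optimality}
\label{sec:lower}

\subsection{A lower bound for every set-valued procedure}

\begin{theorem}[Lower bound]
\label{thm:lower}
Let Assumption~\ref{ass:main} hold, with $\alpha\le1/4$ and $\delta\le1/4$.
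There is $c=c(\alpha)>0$ such that
\[
\epsilon^\star\ge c\left\{\frac1{\sqrt n}+\frac1{\sqrt m}
+\sqrt{\Big(1\wedge\frac Dn\Big)\Big(1\wedge\frac Dm\Big)}
+\Big(1\wedge\frac G{N\log N}\Big)\right\}.
\]
The bound holds with binary labels and $w\le2$. The first three terms remain if
$P_X$ is known.
\end{theorem}

Group-dependent thresholds, robust unions, and abstention are all covered by
this bound. Combining the two theorems gives the following.

\begin{corollary}[The price of unknown groups]
\label{cor:sharp}
Fix $B\ge2$ and $\alpha,\delta\le1/4$, and let Assumption~\ref{ass:main} hold.
If $D\le\min(n,m)$, then
\[
\min\Big\{1,\Phi+\frac G{N\log N}\Big\}\ \lesssim\ \epsilon^\star\ \lesssim\
\min\Big\{1,\Phi+\frac GN\Big\},
\]
so $\epsilon^\star\asymp\Phi$ whenever also $N\ge G/\Phi$. Along any sequence
with $n=m\to\infty$ and $N\ge G\sqrt n$,
\[
\epsilon^\star=O(n^{-1/2})\iff L(G+L)=O(n),\qquad
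\epsilon^\star\to0\iff L(G+L)=o(n^2).
\]
\end{corollary}

The two unlabeled samples play different roles. The source sample must be
nearly as large as the number of cells. The target sample can be much smaller,
because its size enters the $G$-dependent term through the product $nm$.

\subsection{The cost of selecting a partition}

\begin{proposition}[Selection leaves a first-order penalty]
\label{prop:selection}
For all $G,M\ge3$ there is a family $\cA$ with the following property. For
every rule that selects $\widehat A\in\cA$ from the three samples, there is an
exact model with $w\le2$ in which
\[
\Prob\Big\{\tau_{\widehat A}\ge\tfrac17\sqrt{1\wedge(D/m)}\Big\}\ge1-M^{-3/8}.
\]
\end{proposition}

Take $n=m$, $N\ge G\sqrt n$, and $L(G+L)\asymp n$. A guarantee that subtracts
$\tau_{\widehat A}$ then loses order $n^{-1/4}$ in the worst case, however the
candidate is selected. Partition-pair calibration has price $O(n^{-1/2})$.

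\section*{Limitations}

The bounds differ by $\log N$ in the term $G/N$. They need not match when $n$
and $m$ have different orders and $D>\min(n,m)$. A family of fewer than
$\log n$ partitions is charged $L=\log\log n$. Unlike CS-WCP, the method needs a
bound on the ratio, and its misspecification penalty carries a constant and a
square-root term. Conditional shift is still paid for in full. The constants
are not optimized, no efficient algorithm is claimed for
Equation~\eqref{eq:control}, and no experiments are reported.

\section*{Ethical Considerations}

The coverage guarantee averages over target traffic. It gives no protection to
an individual group, and in the regimes studied here most groups may have no
labels. Applications that require groupwise protection need separate evidence.

\appendix

\section{Proofs}
\label{app:proofs}

\subsection{Preliminaries for the upper bound}

Until the end of Section~\ref{app:upper}, $C$ and $\lesssim$ hide constants
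that depend only on $B$ and $\delta$. An event is \emph{likely} if suitable
constants make its probability at least $1-\delta/50$. Fewer than fifty likely
events are intersected. The constants $C_1,C_2,C_3$ are chosen in that order.
Since $k\ge C_1\log M$, an intersection of $O(M^3)$ events, each failing with
probability $O(e^{-k/50})$, is likely.

If $\min(n,m)<n_0$, Theorem~\ref{thm:upper} holds by taking
$C\varepsilon\ge1$. Otherwise, by Chebyshev's inequality, it is likely that the
data do not run out. We may therefore analyze the procedure with an unlimited
supply for the pool.

Give the points of $\cU$ hidden labels from $P_{Y\mid X}$ and multiplicities
$K_{ib}=0$. By Poisson marking, $\cL\cup\cU$ is a Poisson process of intensity
$\nu P$ with i.i.d.\ Poisson$(\lambda)$ marks $K_{ib}$, and $\cL$ consists of
the points with a nonzero mark. We use three conditionings, each of which
includes the design sample.
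\begin{itemize}
\item $\cF_0$ reveals the pool inputs. Given $\cF_0$, the events $i\in\cL$ are
independent with probabilities $p_i=p/(1+(m/N)w(X_i))$.
\item $\cF_1$ reveals the pool inputs, the set $\cT$, and all labels in
$\cL\cup\cU$. Given $\cF_1$, the $K_{ib}$ with $i\notin\cT$ are i.i.d.\
Poisson$(\lambda)$.
\item $\cF_2$ reveals the pool inputs and the set $\cL$ with its labels and
multiplicities. Given $\cF_2$, the events $i\in\cT$, for $i\notin\cL$, are
independent with probabilities $(m/N)\psi(w(X_i))$.
\end{itemize}
The spaces $V_{A,A'}$ are $\cF_0$-measurable. The objects $\xi_{b,t}$,
$\widehat f_t$, $W$, and $\cN$ are $\cF_2$-measurable. Each probability bound
below is proved under one conditioning and then averaged. The resulting events
are combined by a union bound, so no independence between them is needed.

On $[0,B]$ we have $0\le\psi\le2B$, $1/\bar\gamma\le\psi'\le2$, and
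$|\psi''|\le8m/N$. Define the unobserved vectors
\[
u=\psi(w)-\psi(\widehat w),\qquad f_t=\gamma\ind\{S\le t\}\ind_{\cL\cup\cU}.
\]
Since $k\lambda\ge p$, we have $\nu\lambda\ge n/(8k)$. For a vector $g$ that is
measurable under the indicated conditioning,
\begin{align}
\E[\xi_{b,t}\mid\cF_1]&=f_t,&
\Var(\ip g{\xi_{b,t}}\mid\cF_1)&\le8\bar\gamma^2k\|g\|^2/n,\label{eq:var1}\\
\E[R\mid\cF_2]&=u\ind_{\cZ\setminus\cL},&
\Var(\ip gR\mid\cF_2)&\le8B\|g\|^2/m.\label{eq:var2}
\end{align}

\begin{lemma}[Pilot]
\label{lem:pilot}
The design sample yields $\widehat w:\cX\to[0,B]$ with
$\E\,\E_P(\widehat w-w)^2\lesssim\sigma^2$, where $\sigma^2=\tau+(G+L)/m$.
\end{lemma}

\begin{proof}
Toss $\lfloor m/2\rfloor$ fair coins, taking a new target input on heads and a
new source input on tails. This gives an i.i.d.\ regression sample with design
law $(P_X+Q_X)/2$ and regression function $\varrho=w/(1+w)$. On the first half,
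of size $m_1$, compute the cell averages for each $A$, using zero in empty
cells. A cell containing $j$ points has conditional mean squared error at most
$1/(j+1)$ about its population average. For a cell of mass $a$, the expectation
of $1/(j+1)$ is at most $1/(a(m_1+1))$. The expected estimation error is
therefore at most $G/(m_1+1)$. Comparison with $w_A/(1+w_A)$ bounds the squared
approximation error by $B\,\E_P(w-w_A)^2\le2B^2\tau_A$.

Select one histogram by squared error on the second half, of size $m_2$.
For responses and $M$ predictors in $[0,1]$, hold-out selection has expected
excess risk at most twice the smallest excess risk plus
$O((1+\log M)/m_2)$ \citep[Theorem~7.1]{gyorfi2002}. Clip the result to
$[0,B/(1+B)]$ and apply $s\mapsto s/(1-s)$, which is Lipschitz there. Finally,
$P_X$ is at most twice the design law.
\end{proof}

\begin{lemma}[Projected noise]
\label{lem:noise}
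Fix the pool, a subspace $V$ of dimension $d$, and numbers $s_i$. Let $z$ have
independent centered coordinates of variance at most $v$, and put
$Z=\sup_t\|\Pi_V(z\ind\{s\le t\})\|$. Then $\E Z\le2\sqrt{vd/\nu}$. If also
$|z_i|\le a$, then $Z\le2\sqrt{vd/\nu}+a\sqrt{8k/\nu}$ with probability at
least $1-e^{-k}$.
\end{lemma}

\begin{proof}
Order the indices by $s_i$. The partial sums of $z_i\Pi_V\ind_{\{i\}}$ form a
martingale, and $\sum_i\|\Pi_V\ind_{\{i\}}\|^2=d/\nu$. Doob's $L_2$ inequality
gives the first claim. The map $z\mapsto Z$ is convex and
$\nu^{-1/2}$-Lipschitz in the Euclidean norm. A convex $1$-Lipschitz function of
independent $[0,1]$-valued variables exceeds its mean by $x$ with probability
at most $e^{-x^2/2}$ \citep[Theorem~6.10]{boucheron2013}. Rescaling gives the
second claim.
\end{proof}

\begin{lemma}[Control variate]
\label{lem:blocks}
It is likely that the constraints defining $\widehat f$ are feasible and that
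$\|\Pi_V(f_t-\widehat f_t)\|\le3r$ for every grid point $t$ and every
$V=V_{A,A'}$.
\end{lemma}

\begin{proof}
Condition on $\cF_1$ and fix $V$. We first show that, with probability at least
$1-e^{-k/50}$,
\begin{equation}
\#\{b:|\ip g{\xi_{b,t}-f_t}|>r\|g\|\}\le k/5
\quad\text{for all $t$ and all }g\in V.
\label{eq:blocks}
\end{equation}
Let $\chi(s)=\min\{1,(2|s|/r-1)_+\}$. It is $2/r$-Lipschitz and lies between
$\ind\{|s|>r\}$ and $\ind\{|s|>r/2\}$. Put
\[
Z=\sup_{t,\ g\in V,\ \|g\|\le1}\ \sum_{b=1}^k\chi(\ip g{\xi_{b,t}-f_t}).
\]
By Equation~\eqref{eq:var1} and Chebyshev's inequality, each summand has mean
at most $Ck/(nr^2)$. The blocks are independent. With independent random signs
$\zeta_b$, symmetrization and contraction give
\[
\E Z\le\frac{Ck^2}{nr^2}
+\frac4r\,\E\sup_t\Big\|\Pi_V\sum_b\zeta_b(\xi_{b,t}-f_t)\Big\|
\le\frac{Ck^2}{nr^2}+\frac{Ck}r\sqrt{\frac Gn}.
\]
The last step is Lemma~\ref{lem:noise}, applied given the signs with
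$z_i=\gamma(X_i)\sum_b\zeta_b(K_{ib}/\lambda-1)$ for $i\notin\cT$, $z_i=0$ on
$\cT$, and $v=\bar\gamma^2k/\lambda$. For large $C_2$ we get $\E Z\le k/10$.
Changing one block changes $Z$ by at most one, so the bounded-differences
inequality proves Equation~\eqref{eq:blocks}.

Now consider $f^0_t=f_t\ind_{\cU}/(1-p)$. These vectors lie in
$[0,2\bar\gamma]^{\cZ}$, vanish on $\cL$, and are nondecreasing in $t$. Also
$f_t-f_t^0=f_t(\ind_{\cL}-p)/(1-p)$. By Lemma~\ref{lem:noise}, with probability
at least $1-e^{-k}$,
\[
\sup_t\|\Pi_V(f_t-f^0_t)\|\le C\sqrt{(G+k)/N}\le r,
\]
again for large $C_2$. Take a union bound over the pairs. Then $f^0$ satisfies
Equation~\eqref{eq:control}, which proves feasibility. For each unit $g\in V$
and each $t$, some block is exceptional in neither
Equation~\eqref{eq:control} nor Equation~\eqref{eq:blocks}. Hence
$|\ip g{f_t-\widehat f_t}|\le3r$.
\end{proof}

\subsection{Accuracy of the min--max estimate}

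\begin{lemma}
\label{lem:accuracy}
Let $\cJ$ be a set of at most $2\lceil\log_2n\rceil$ grid points determined by
the design sample and $(P,Q)$. On an intersection of at most forty likely
events,
\[
\max_{t\in\cJ}|\widehat F(t)-F(t)|\le C_3(\varepsilon+\bar\tau),
\]
where $C_3$ does not depend on the choice of $\cJ$.
\end{lemma}

\begin{proof}
Let $A_*$ attain $\tau$, and put $e=\psi(w)-\psi(w_{A_*})$. The intensity of
the pool inputs is at most $(1+B)\nu P_X$. By Lemma~\ref{lem:pilot} and
Markov's inequality, it is likely that
\begin{equation}
\E_P(w-\widehat w)^2+\|u\|^2\lesssim\sigma^2,\qquad
\ip{|e|}{\ind}+\|e\|^2\lesssim\tau,\qquad \|\ind\|\lesssim1.
\label{eq:markov}
\end{equation}
The conditions $N\ge\max(n,m)$ and $L\le n$ give
\begin{equation}
\frac{G+L}N+\frac mN\sigma^2+r\sqrt{\frac Lm}+\sigma\sqrt{\frac Ln}
\ \lesssim\ \varepsilon+\bar\tau.
\label{eq:budget}
\end{equation}
Since $M\ge\log n$, there are $O(M^3)$ triples $(A,A',t)$ with $t\in\cJ$.
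Steps 1 and 2 treat one triple, with $V=V_{A,A'}$ and failure probability
$O(e^{-k/50})$. Their conclusions are therefore likely to hold for all triples.

\emph{Step 1: the target estimate.}
Condition on $\cF_2$ and put $\widetilde u=u\ind_{\cZ\setminus\cL}/(1-p)$. For
$g\in\cN$ we have $|g_i-\bar g_i|\le g_i^2\sqrt{k/m}$, so
\[
|\ip{g-\bar g}{u\ind_{\cZ\setminus\cL}}|\le2B\sqrt{k/m}.
\]
The random part of $\ip{\bar g}R$ is a sum of independent terms bounded by
$(4/m)\sqrt{m/k}$, with total variance at most $8B/m$ by
Equation~\eqref{eq:var2}. By Bernstein's inequality it is within $C\sqrt{k/m}$
of its mean except with probability $2e^{-3k}$. Take a union bound over $\cN$.
Except with probability $2e^{-k}$, the objective in Equation~\eqref{eq:uhat} is
at most $C\sqrt{k/m}$ at $z=\Pi_W\widetilde u$, and hence also at $\widehat u$.
Because $\cN$ is a $1/2$-net,
\[
\|\widehat u-\Pi_W\widetilde u\|\lesssim\sqrt{L/m}.
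\]

Next condition on $\cF_0$. We have
\[
(1-p)(\widetilde u_i-u_i)=u_i(p-p_i)-u_i(\ind\{i\in\cL\}-p_i),
\qquad 0\le p-p_i\le pBm/N.
\]
The second terms are independent, centered, and bounded, with variance $O(p)$.
By Lemma~\ref{lem:noise}, except with probability $e^{-k}$,
\[
\|\Pi_V(\widetilde u-u)\|\lesssim\frac{pm}N\|u\|+\sqrt{\frac{pG}N}+\sqrt{\frac LN}.
\]
Now use $W\subseteq V$, $r\sqrt p\lesssim\sqrt{(G+L)/N}$, and
Equations~\eqref{eq:markov} and~\eqref{eq:budget}:
\begin{equation}
r\|\widehat u-\Pi_Wu\|\lesssim
r\sqrt{\frac Lm}+\sqrt{\frac{G+L}N}\sqrt{\frac mN}\,\sigma+\frac{G+L}N
\lesssim\varepsilon+\bar\tau.
\label{eq:target}
\end{equation}

\emph{Step 2: the median.}
Since $\Pi_V(\xi_{b,t}-\widehat f_t)\in W\subseteq V$, the vectors $\Pi_Wu$ and
$\Pi_Vu$ have the same inner product with $\xi_{b,t}-\widehat f_t$. Therefore
\begin{equation}
\ip{\widehat u}{\xi_{b,t}-\widehat f_t}-\ip{\Pi_Vu}{f_t-\widehat f_t}
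=\ip{\widehat u-\Pi_Wu}{\xi_{b,t}-\widehat f_t}+\ip{\Pi_Vu}{\xi_{b,t}-f_t}.
\label{eq:split}
\end{equation}
Equation~\eqref{eq:control} holds for all $g\in V$, so it applies to the
data-dependent vector $\widehat u-\Pi_Wu$. Thus the first term on the right has
absolute value at most $2r\|\widehat u-\Pi_Wu\|$ outside $k/5$ blocks.

Given $\cF_1$, the vector $\Pi_Vu$ is fixed, and the second terms are
independent across blocks. By Equation~\eqref{eq:var1}, each exceeds
$C\|u\|\sqrt{k/n}$ in absolute value with probability at most $1/10$. By
Hoeffding's inequality, at most $k/5$ of them do so, except with probability
$e^{-k/50}$. At least $3k/5$ blocks then satisfy both bounds. Equations
\eqref{eq:markov}--\eqref{eq:split} give
\begin{equation}
|H_{A,A'}(t)-\ip{\Pi_Vu}{f_t-\widehat f_t}|\lesssim\varepsilon+\bar\tau.
\label{eq:entry}
\end{equation}

\emph{Step 3: one accurate row and column.}
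Suppose $A_*\in\{A,A'\}$. Then $u-e=\psi(w_{A_*})-\psi(\widehat w)\in V$, so
\[
\ip{u-\Pi_Vu}{f_t-\widehat f_t}
=\ip e{f_t-\widehat f_t}-\ip e{\Pi_V(f_t-\widehat f_t)}.
\]
The coordinates of $f_t-\widehat f_t$ are bounded. By Lemma~\ref{lem:blocks}
and Equation~\eqref{eq:markov}, the right side has absolute value at most
$C\tau+C\sqrt\tau\min(1,r)\lesssim\bar\tau$. By Equation~\eqref{eq:entry}, all
entries in row $A_*$ and in column $A_*$ are within $C(\varepsilon+\bar\tau)$
of the single number $\ip u{f_t-\widehat f_t}$. So is the min--max, because
\[
\min_AH_{A,A_*}(t)\le\min_A\max_{A'}H_{A,A'}(t)\le\max_{A'}H_{A_*,A'}(t).
\]

\emph{Step 4: the linear terms.}
These terms require no union bound over partitions. Consider a Poisson process
of intensity $aP$ and a bounded function $h$. The process
$t\mapsto a^{-1}\sum h\ind\{S\le t\}-\E_P[h\ind\{S\le t\}]$ has centered
independent increments and variance at most $\|h\|_\infty^2/a$. Condition on the
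design sample and apply Doob's inequality to $\cL$ and to $\cL\cup\cU$. It is
likely that, over the whole grid,
\[
\Big|\frac1{\nu p}\sum_{\cL}\widehat w\ind\{S\le t\}-\E_P[\widehat w\ind\{S\le t\}]\Big|
+\big|\ip u{f_t}-\E_P[\gamma u\ind\{S\le t\}]\big|\lesssim\frac1{\sqrt n}.
\]

Now condition on $\cF_2$. As $\widehat f_t$ vanishes on $\cL$, the mean of
$\ip R{\widehat f_t}$ is $\ip u{\widehat f_t}$. By monotonicity we can write
$\widehat f_t(i)=2\bar\gamma\,\Prob'\{\Theta_i\le t\}$ for auxiliary variables
$\Theta_i\in\mathbb R\cup\{\infty\}$, drawn independently of $R$ given $\cF_2$.
Apply Jensen's inequality over $\Theta$, and then Doob's inequality in the
order of the $\Theta_i$. By Equation~\eqref{eq:var2},
\[
\E\Big[\max_t|\ip R{\widehat f_t}-\ip u{\widehat f_t}|\ \Big|\ \cF_2\Big]
\le4\bar\gamma\|\ind\|\sqrt{8B/m}.
\]
Hence this maximum is likely to be at most $C/\sqrt m$.

Adding the three terms of Equation~\eqref{eq:Fhat} cancels
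$\ip u{\widehat f_t}$ and gives
\[
|\widehat F(t)-\E_P[(\widehat w+\gamma u)\ind\{S\le t\}]|
\lesssim\varepsilon+\bar\tau\qquad(t\in\cJ).
\]
By Taylor's theorem,
$|w-\widehat w-\gamma u|\le4\bar\gamma(m/N)(w-\widehat w)^2$. The $P$-mean of
this remainder is $O(\varepsilon+\bar\tau)$ by Equations~\eqref{eq:markov}
and~\eqref{eq:budget}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

\begin{proof}
The function $\widehat F$ need not be monotone, so we follow the bisection
directly. Put $\Delta=C_3(\varepsilon+\bar\tau)$. Let $j_-$ be the largest
$j\in[J]$ with $F(t_j)<\beta-\Delta$, or $0$ if there is none. Let $j_+$ be the
smallest $j\in[J]$ with $F(t_j)\ge\beta+\Delta$, or $J+1$ if there is none.

For a fixed index $j$, the brackets in the bisection tree with $j_0\le j<j_1$
form a single path with at most $\lceil\log_2n\rceil$ queries. Let $\cJ$ consist
of the grid points queried on the paths for $j=j_-$ and $j=j_+-1$. This set is
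determined by the design sample and $(P,Q)$, so Lemma~\ref{lem:accuracy}
applies.

While $j_0\le j_-<j_1$, the query lies in $\cJ$. A query with index at most
$j_-$ then has $\widehat F<\beta$ and cannot become the upper endpoint. Thus
$j_1>j_-$ throughout. Likewise, while $j_0<j_+\le j_1$, a query with index at
least $j_+$ has $\widehat F\ge\beta$ and cannot become the lower endpoint. Thus
$j_0<j_+$ throughout. At termination, $j_-<j_1\le j_+$.

The first inequality gives
$F(t_{j_1})\ge\beta-\Delta=1-\alpha-C_3\bar\tau$. For the second, the
Dvoretzky--Kiefer--Wolfowitz inequality makes it likely that
$P\{t_j<S<t_{j+1}\}\le C/\sqrt n$ for every $j$. Since $w\le B$, every
$t<t_{j_1}$ then satisfies
\[
F(t)\le F(t_{j_+-1})+C/\sqrt n<\beta+\Delta+C/\sqrt n.
\]
Both inclusions follow from $|Q\{S\le t\}-F(t)|\le\kappa$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

An \emph{inner problem} consists of a space $\cX_1$, at most $M$ partitions of
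it with at most $G-1$ cells, and exact models $(P',Q')$ with binary labels,
ratio at most two, and $\eta(x):=P'\{Y=1\mid x\}\le\alpha$. Its parameter is
$\vartheta=Q'\{Y=1\}$.

\begin{lemma}[From sets to estimation]
\label{lem:reduction}
If $\epsilon^\star<\epsilon<\alpha/2$, then every inner problem has an
estimator, with the same sample sizes, such that
$|\widehat\vartheta-\vartheta|\le6\epsilon$ with probability at least
$1-\delta$.
\end{lemma}

\begin{proof}
Add a disjoint cell $\cX_0=(0,1)$ to every partition. Under both $P$ and $Q$,
with probability $1/2$ the input is uniform on $\cX_0$ and the label is a fair
coin. Otherwise the record follows $P'$ or $Q'$, respectively. This is an exact
model, and its samples can be simulated from the inner samples. Let
$S(x,0)=0$ everywhere, $S(x,1)=x$ on $\cX_0$, and $S(x,1)=2$ on $\cX_1$. Put
$\theta=\vartheta/2\le\alpha/2$. For $t\in[0,1]$ we have
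$Q\{S>t\}=\theta+(1-t)/4$. Hence
\[
\E_Q\big[2-|\Gamma^\star_{1-\alpha+\epsilon}(X)|\big]
=\tfrac12+2(\alpha-\epsilon-\theta).
\]

Suppose $\widehat\Gamma$ satisfies Equation~\eqref{eq:price}. Let
$h=\E_Q[(2-|\widehat\Gamma(X)|)\ind_{\cX_0}]$, which can be computed from
$\widehat\Gamma$. Let $e_0$ and $e_2$ be the $Q$-masses of the parts of $\cX_1$
where the set has size zero and two. On $\cX_1$, sets of size zero, one, and
two have conditional miscoverage at least $\eta+3/4$, $\eta$, and $\eta-1/4$,
because $\eta\le1/4$. The miscoverage on $\cX_0$ is $h/2$. With
$z=h/2+\theta-\alpha$, the two parts of Equation~\eqref{eq:price} imply
\[
z+\tfrac34e_0-\tfrac14e_2\le0,\qquad z+\tfrac12(e_0-e_2)\ge-\epsilon.
\]
Subtraction gives $e_0+e_2\le4\epsilon$, and then
$-3\epsilon\le z\le\epsilon$. Take $\widehat\vartheta=2\alpha-h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Each of the four terms is at most one. We may therefore assume
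$\epsilon^\star<\alpha/2$ and treat the terms separately. By
Lemma~\ref{lem:reduction} and $\delta\le1/4$, two mixtures of inner models whose
data laws are within total variation $1/4$ cannot have parameters separated by
more than $12\epsilon^\star$.

\emph{The unknown partition.}
Let $K=\lfloor(G-1)/2\rfloor\ge G/4$. Let $P'_X$ be uniform on
$\{\pm1,\dots,\pm K\}^M$, and let $A_j(x)=x_j$. For $j\in[M]$ and
$s\in\{\pm1\}^K$, put $\phi_{j,s}(x)=\operatorname{sign}(x_j)s_{|x_j|}$. The
null model has $w=1$ and $\eta=\vartheta=\alpha/2$. The alternative $(j,s)$ has
\begin{equation}
w=1+a\phi_{j,s},\quad \eta=\frac\alpha2(1+b\phi_{j,s}),\qquad
a^2=\frac{1\wedge(D/m)}{12},\quad b^2=\frac{1\wedge(D/n)}{12}.
\label{eq:alternative}
\end{equation}
Its parameter is $\frac\alpha2(1+ab)$.

For two alternatives put $Z=\E_{P'}[\phi_{j,s}\phi_{j',s'}]$. Under the null,
the product of their likelihood ratios has mean
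\[
(1+a^2Z)^m\Big(1+\frac{\alpha}{2-\alpha}b^2Z\Big)^n\le e^{\omega Z},
\qquad \omega=ma^2+\frac{\alpha}{2-\alpha}nb^2\le\frac D6.
\]
If $j\ne j'$, then $Z=0$. If $j=j'$ and the sign vectors are independent and
uniform, $Z$ is an average of $K$ independent signs. In that case
\begin{equation}
\E e^{\omega Z}\le\exp\min\{\omega,\omega^2/(2K)\}\le e^{L/4}=M^{1/4},
\label{eq:second}
\end{equation}
where we use the first entry of the minimum when $G\le L$ and the second when
$G>L$. The uniform mixture of alternatives therefore has $\chi^2$ divergence at
most $(M^{1/4}-1)/M\le1/4$ from the null. Its total variation distance is at
most $1/4$, and $\epsilon^\star\ge\alpha ab/24$.

\emph{The sampling terms.}
With $w=1$, compare the constant label probabilities $\alpha/2$ and
$\frac\alpha2(1+1/(3\sqrt n))$. With $\phi=\phi_{j,s}$ fixed and
$\eta=\frac\alpha2(1+\phi)$, compare $w=1$ and $w=1+\phi/(3\sqrt m)$. In each
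case the $\chi^2$ divergence is at most $e^{1/9}-1<1/4$. The parameters differ
by $\alpha/(6\sqrt n)$ and $\alpha/(6\sqrt m)$. The law $P'_X$ has been fixed in
all the constructions so far.

\emph{The unknown source masses.}
We may assume that $G$ and $N$ exceed a large absolute constant, since otherwise
the fourth term is $O(n^{-1/2})$. Let $q=\lceil4\log N\rceil$ and
$I=[1,1+10q^2]$. No polynomial $\pi$ of degree at most $q$ is uniformly within
$1/8$ of $1/x$ on $I$. Indeed, such a polynomial would satisfy $|\pi|\le9/8$
and $\pi(1)-\pi(2)\ge1/4$. But Markov's inequality for polynomials gives
$|\pi'|\le(2q^2/|I|)(9/8)<1/4$.

By Hahn--Banach, there is a signed measure $\rho$ on $I$ with $|\rho|(I)=1$ that
annihilates these polynomials and has $\int x^{-1}d\rho\ge1/8$. Put
$d\mu=x^{-1}d\rho$. Then $|\mu|(I)\le1$ and $\int x^jd\mu=0$ for $1\le j\le q$.
Define a law for $(x,s)$ by placing $\mu^+$ on $s=1$, $\mu^-$ on $s=-1$, and the
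remaining mass at $(1,0)$. It satisfies $\E s\ge1/8$ and $\E x\le2$.

Use one partition into singletons, with $K=\min(G-2,4Nq)$ rare points and one
further point. Draw $(x_g,s_g)$ independently from the law above, and put
$\Lambda_g=x_g/(100q)\le0.11q$. The source masses are proportional to
$\Lambda_g$ on the rare points and to $4N$ on the last point. The target mass of
each rare point is $1/(400Nq)$. Under hypothesis $\pm$, let
$\eta_g=\frac\alpha2(1\pm s_g)$, with $\eta=\alpha/2$ on the last point.

By the Markov and Chebyshev inequalities, with prior probability at least
$0.97$ we have $\sum_g\Lambda_g\le4N$ and $\sum_gs_g\ge K/16$. On this event
$w\le2$ and
\begin{equation}
\pm\Big(\vartheta-\frac\alpha2\Big)\ge\frac{\alpha K}{12800\,Nq}
\ge c\Big(1\wedge\frac G{N\log N}\Big).
\label{eq:sep}
\end{equation}

The target marginal is fixed. Reveal a fully labeled Poisson source sample with
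intensities $\Lambda_g$ and $4N$. With probability at least $0.99$ it has at
least $2N\ge n+N$ records, and so supplies both source samples. The two
hypotheses give the same law for the number of records at a rare point. Their
difference on the event of $l\ge1$ records is
$\int e^{-\Lambda}\Lambda^l/l!\,d\mu$, with $\Lambda=x/(100q)$, times a
difference of two label distributions. Expanding $e^{-\Lambda}$ bounds the total
variation at one point by
\[
\sum_{l\ge1}\Big|\int e^{-\Lambda}\frac{\Lambda^l}{l!}\,d\mu\Big|
\le\sum_{j>q}\frac{(0.22q)^j}{j!}\le\sum_{j>q}0.6^j\le2N^{-2}.
\]
The total variation over all points is at most $2K/N^2\le1/4$. Suppose
$6\epsilon^\star$ were smaller than the separation in Equation~\eqref{eq:sep}.
Then Lemma~\ref{lem:reduction} and the sign of $\widehat\vartheta-\alpha/2$
would give a test with each error at most $0.25+0.03+0.01$. The two errors must
sum to at least $3/4$, a contradiction.
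\end{proof}

\subsection{Proof of Corollary~\ref{cor:sharp}}

\begin{proof}
If $D\le\min(n,m)$, then $L\le D\le n$ and both theorems apply. The full set
shows $\epsilon^\star\le\alpha$, which gives the truncation at one. If $n=m$ and
$N\ge G\sqrt n$, the same bounds give
$\epsilon^\star\asymp n^{-1/2}+(1\wedge D/n)$ for every $D$. The two
equivalences follow.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:selection}}

\begin{proof}
Use the models in Equation~\eqref{eq:alternative}. Let $\Prob_0$ be the null law
of the data, and let $\Prob_j$ be the alternative law averaged over $s$. By
Equation~\eqref{eq:second} and Cauchy--Schwarz,
\[
\frac1M\sum_j\Prob_j\{\widehat A=A_j\}
\le\frac1M\sum_j\sqrt{M^{1/4}\,\Prob_0\{\widehat A=A_j\}}\le M^{-3/8}.
\]
Hence in some model $(j,s)$ the rule misses $A_j$ with probability at least
$1-M^{-3/8}$. Every other candidate $A$ has $w_A=1$, and so
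$\tau_A=a/2\ge\frac17\sqrt{1\wedge(D/m)}$.
\end{proof}

\end{document}
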